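# The Smallest Bias Compatible with Topology-Independent Stability in Distributed Pareto Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion strategies with a constant step-size $\mu$ converge on every directed network once the Hessians of the costs lie between $0$ and $L\le 2/\mu$. Their limit misses the Pareto solution by $O(\mu)$. We ask how much of this bias is forced by the stability guarantee, and answer the question for linear time-invariant strategies with any finite amount of local memory. Every such strategy that has the guarantee settles at a diffusion fixed point in which the combination matrix is replaced by a bounded rational function of itself. If one vector is exchanged per iteration and there is no bias on the uniformly weighted complete network, then the limit is exactly that of adapt-then-combine diffusion. If $r$ vectors are exchanged, the smallest bias is of order $\mu^r$. We find the sharp constant and construct strategies that attain it. Even with unlimited messages, the worst-case relative bias over networks with mixing rate $\sigma$ is at least $\frac2L\frac{\sigma^{n}}{1-\sigma^{n}}$, where $n=2/(\mu L)$, and this value is attained whenever $n$ is an integer.

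## I. Introduction

We study $N$ agents that communicate over a directed network, where agent $k$ holds a strongly convex cost $J_k(w)$ on $\mathbb R^M$. The individual minimizers generally differ, so the agents look for the minimizer $w^o$ of

$$J^{\rm glob}(w)=\sum_{k=1}^N\theta_kJ_k(w),\qquad \theta_k>0, \tag{1}$$

which is Pareto optimal. In the adapt-then-combine (ATC) diffusion strategy, they use a left-stochastic matrix $A=[a_{lk}]$ and iterate

$$w_{k,i}=\sum_{l=1}^N a_{lk}\big[w_{l,i-1}-\mu\nabla J_l(w_{l,i-1})\big]. \tag{2}$$

Chen and Sayed [1] established two facts about this recursion. First, it is a contraction for *every* $A$ whenever the Hessians lie strictly between $0$ and $2/\mu$. The designer needs neither the topology nor a lower bound on the curvature (see also [2]). Second, its fixed point lies within $O(\mu)$ of $w^o$, where $\theta$ is the Perron vector of $A$. Our question is whether the second fact is the price of the first:

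> Among all strategies that adapt as fast as diffusion and share its stability guarantee, how small can the bias be?

Later work has treated the bias one algorithm at a time. Bounds for consensus and diffusion appear in [3], [4]. A first-order expansion is derived in [5] and used to extrapolate across several runs. Repeating the combination step is known to shrink the bias geometrically [6]. Bias-corrected methods remove it altogether, but with weaker stability guarantees. EXTRA [7], exact diffusion [8] and NIDS [9] require symmetric or locally balanced weights, and NIDS then admits a network-independent step-size. The guarantees for gradient tracking on directed graphs [10], [11] use step-sizes that depend on the network.

The works closest in scope to ours are [12], [13], which describe whole classes of linear distributed algorithms by transfer functions. In particular, [12] proves that one stored vector per agent is not enough for exactness. We are not aware of an earlier quantitative lower bound on the bias of such a class.

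In this paper we allow any finite memory and prove three results.

1. With one transmitted vector per iteration, the fixed point of [1] is essentially forced (Theorem 3).
2. With $r$ vectors, the optimal relative bias is asymptotically $\frac4L\big(\frac{r\sigma\mu L}{4(1-\sigma^2)}\big)^r$ as $\mu\to0$ (Theorem 4). The strategies that attain it use one gradient per iteration and need only bounded Hessians.
3. No number of vectors removes the bias, and the exact floor is exponentially small in $1/(\mu L)$ (Theorem 5).

Several tools are borrowed from robust control. Loop transformations and small-gain arguments go back to [14], and are standard in the analysis of optimization methods [15]. Interpolation by bounded analytic functions has been used to study convergence rates of centralized methods [16], [17]. Our test problems, whose Hessians rotate across the network, are a static analogue of the time-varying perturbations that make small-gain conditions necessary [18].

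**Notation.** We write $\mathbb D$ for the open unit disc, $\mathbb 1$ for the all-ones vector, and $*$ for complex conjugation or conjugate transposition. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. A sequence $\{x_i\}_{i\ge0}$ has generating series $\hat x(q)=\sum_i x_iq^i$. For $x={\rm col}\{x_1,\dots,x_N\}$ we set $\nabla J(x)={\rm col}\{\nabla J_k(x_k)\}$. In examples with $M=2$ we identify $\mathbb R^2$ with $\mathbb C$. The map $w\mapsto\zeta w^*$ is then a symmetric matrix with eigenvalues $\pm|\zeta|$.

## II. Linear Adaptation Strategies

An *$r$-message strategy* gives each agent a state $\xi_{k,i}$, consisting of finitely many vectors in $\mathbb R^M$, with $\xi_{k,-1}=0$. For $i\ge0$,

$$\boxed{\begin{aligned}
y_{k,i}&=\textstyle\sum_{l}a_{lk}\,B\,\xi_{l,i-1}\\
w_{k,i}&=c^T\xi_{k,i-1}+e^Ty_{k,i}\\
\xi_{k,i}&=F\xi_{k,i-1}+Ey_{k,i}+f\,\nabla J_k(w_{k,i})
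\end{aligned}} \tag{3}$$

The real matrices $B,E,F$ and vectors $c,e,f$ act blockwise, and $B$ has $r$ rows. Thus each agent transmits $r$ vectors, forms its estimate $w_{k,i}$, evaluates one gradient there, and updates its memory.

ATC, consensus, EXTRA, exact diffusion and NIDS can all be written in this form with $r=1$, and gradient tracking [10] with $r=2$. The general diffusion recursion of [1], with matrices $A_1,C,A_2$ and step-sizes $\mu_k$, also reduces to it. Its intermediate estimates obey (2) with $A=A_2A_1$ and costs $(\mu_k/\mu)\sum_lc_{lk}J_l$.

Let $\mathcal A=A^T\otimes I_M$, $w_i={\rm col}\{w_{k,i}\}$ and $u_i=\nabla J(w_i)$. Eliminating the state gives the identity of formal power series

$$\hat w(q)=-G(q,q\mathcal A)\,\hat u(q),\qquad G(q,p)\triangleq-(qc^T+pe^TB)(I-qF-pEB)^{-1}f. \tag{4}$$

The variable $q$ marks an iteration spent in memory, and $p$ marks an iteration spent crossing a link. For ATC, $G=\mu p/(1-p)$.

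## III. Performance Analysis

### A. Modeling Assumptions

A *network* is a primitive left-stochastic matrix $A$. Its Perron vector $\theta$, with $A\theta=\theta$ and $\mathbb 1^T\theta=1$, supplies the weights in (1). We use the norm $\|x\|_\theta^2=\sum_k\theta_k\|x_k\|^2$ and the orthogonal decomposition

$$x=\mathbb 1\otimes\bar x+x^\perp,\qquad \bar x=\textstyle\sum_k\theta_kx_k.$$

The operator $\mathcal A$ fixes the first component and preserves the zero-mean subspace. By Jensen's inequality, $\|\mathcal A\|_\theta\le1$. The *mixing rate* $\sigma(A)$ is the norm of $\mathcal A$ on the zero-mean subspace.

A number $L>0$ is fixed throughout.

**Assumption 1 (Bounded Hessian).** There is a $\delta>0$, which may depend on the costs, such that $\delta I\le\nabla^2J_k(w)\le(L-\delta)I$ for all $k$ and $w$.

**Assumption 2 (Effective Step-Size).** The limit $\mu\triangleq\lim_{q\to1}(1-q)G(q,q)$ is finite and positive.

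The number $\mu$ measures the speed of adaptation. If all costs have the same small curvature $h$, the network average has a mode $1-\mu h+o(h)$, as in gradient descent. All the algorithms named in Section II have $G(q,q)=\mu q/(1-q)$, so $\mu$ is their usual step-size. We write

$$n\triangleq\frac{2}{\mu L}.$$

**Definition 1 (Topology-Independent Stability).** A strategy is *stable* if $w_i$ converges for every network and all costs that satisfy Assumption 1.

By [1], ATC is stable for $\mu\le 2/L$. A stable strategy may be tuned to a particular network, but it must still converge on all the others.

### B. The Steady-State Combination Operator

Introduce the gradient-descent operator

$$T_G(x)\triangleq x-\tfrac2L\nabla J(x),$$

which is Lipschitz in $\|\cdot\|_\theta$ with constant $\gamma=1-2\delta/L<1$. With $\psi_i=T_G(w_i)$, relation (4) is equivalent to

$$\hat w(q)=\Phi(q,q\mathcal A)\,\hat\psi(q),\qquad \Phi\triangleq\frac{LG}{2+LG}. \tag{5}$$

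Note that $\Phi(0,0)=0$ and

$$1-\Phi=\frac{\det(I-qF-pEB)}{\det\!\big(I-q(F+\frac L2fc^T)-p(E+\frac L2fe^T)B\big)}.$$

In both determinants $p$ multiplies a matrix of rank at most $r$. Hence $\Phi=P/Q$ for coprime real polynomials of degree at most $r$ in $p$, with $Q(0,0)\neq0$.

We will use von Neumann's inequality [19]: if $\|X\|\le1$ on a Hilbert space and $S$ is analytic near $\overline{\mathbb D}$, then $\|S(X)\|\le\max_{\overline{\mathbb D}}|S|$.

The constraint imposed by stability already comes from one sparse family of networks. For $\nu\ge2$, the *directed torus* has agents $k\in\mathbb Z_\nu\times\mathbb Z_{\nu+1}$, and agent $k$ gives weight $1/2$ to each of $k+(1,0)$ and $k+(0,1)$. This network is doubly stochastic and primitive.

**Lemma 1 (Stability Bounds the Gain).** *Suppose the iterates are bounded on every directed torus, for all quadratic costs on $\mathbb R^2$ that satisfy Assumption 1. Then $|P(q,p)|\le|Q(q,p)|$ for all $q\in[0,1]$ and $p\in\overline{\mathbb D}$.*

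*Proof.* See Appendix A. ∎

The network only supplies arguments $p=q\lambda$ with $|\lambda|\le1$. The lemma covers the larger disc $|p|\le 1$, in whose interior the consensus point $p=q$ lies. This is what ties the speed of the network average to the disagreement among the agents.

**Definition 2 (Profile).** A *profile* is a real rational function $S$ with $|S|\le1$ on $\overline{\mathbb D}$ and $S(1)=1$. It necessarily has $S'(1)\geq0$.

For any profile, von Neumann's inequality shows that $S(\mathcal A)\circ T_G$ is a contraction. It therefore has exactly one fixed point.

**Theorem 1 (Fixed Point).** *Let an $r$-message strategy satisfy the hypothesis of Lemma 1, as every stable strategy does. Then $S\triangleq\Phi(1,\cdot)$ is a profile with*

$$\boxed{\deg S\le r,\qquad S'(1)\le n} \tag{6}$$

*On any network, whenever the iterates converge, their limit is the unique solution of*

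$$\boxed{w_\infty=S(\mathcal A)\,T_G(w_\infty)} \tag{7}$$

*Proof.* If $Q(1,\cdot)$ vanished identically, so would $P(1,\cdot)$ by Lemma 1, contradicting coprimality. Thus $S$ is well defined, has degree at most $r$, and is bounded by one on $\overline{\mathbb D}$.

Below, $q\uparrow1$ while avoiding finitely many values. After cancellation, the functions $\Phi(q,\cdot)$ are analytic and bounded by one in $\mathbb D$. They converge to $S$ off a finite set, and hence locally uniformly by Vitali's theorem. Assumption 2 gives $\Phi(q,q)\to1$.

For $q$ near one, the function

$$h_q(p)=\frac{1-\Phi(q,p)}{1+\Phi(q,p)}=\frac1{1+LG(q,p)}$$

is therefore analytic with nonnegative real part in $\mathbb D$. It is real on the real axis. For $0\le x\le q$, Harnack's inequality gives

$$h_q(x)\le h_q(q)\,\frac{1+q}{1-q}\cdot\frac{1-x}{1+x}.$$

By Assumption 2, $h_q(q)(1+q)/(1-q)\to n$. Consequently,

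$$(1-S(x))(1+x)\le n(1-x)(1+S(x)).$$

Letting $x\uparrow1$ yields $S(1)=1$ and $S'(1)\le n$.

Now suppose $w_i\to w_\infty$. On consensus vectors, $\Phi(q,q\mathcal A)$ acts as the scalar $\Phi(q,q)$, which tends to $S(1)$. On the zero-mean subspace, the spectrum of $\mathcal A$ lies in $\mathbb D$ by primitivity. There, locally uniform convergence and Cauchy's formula give $\Phi(q,q\mathcal A)\to S(\mathcal A)$. Multiplying (5) by $1-q$ and applying Abel's theorem proves (7). ∎

Equation (7) is the fixed-point equation of [1] with $S(\mathcal A)$ as the combination operator. The amount of local memory does not appear in (6) or (7).

### C. Transient Analysis

We next show that every profile arises from a stable strategy.

**Theorem 2 (Realization and Convergence).** *Let $S$ be a profile of degree at most $r$.*

*(a) There is a stable $r$-message strategy with $\Phi=qS(p)$. It has $n=S'(1)+1$.*

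*(b) If $S(0)=0$, there is a stable $r$-message strategy with $\Phi=S(p)$. It has $n=S'(1)$.*

*In both cases $\|w_i-w_\infty\|_\theta=O((1+\eta)^{-i})$ on every network, for any $\eta>0$ such that*

$$\kappa\triangleq\gamma(1+\eta)\max_{|p|\le1+\eta}|S(p)|<1. \tag{8}$$

*Proof.* Take a real realization $S(p)=s_0+p\,c_0^T(I_r-pF_0)^{-1}f_0$. From zero initial values, run

$$y_{k,i}=\textstyle\sum_la_{lk}x_{l,i-1},\qquad x_{k,i}=F_0y_{k,i}+f_0\psi_{k,i},\qquad \psi_{k,i}=w_{k,i}-\frac2L\nabla J_k(w_{k,i}).$$

Set $w_{k,i}=c_0^Ty_{k,i-1}+s_0\psi_{k,i-1}$ in case (a), and $w_{k,i}=c_0^Ty_{k,i}$ in case (b). Both recursions have the form (3) and the stated $\Phi$. Since $G=\frac2L\Phi/(1-\Phi)$, we have $n=\frac{d}{dq}\Phi(q,q)|_{q=1}$. In case (b) this is at least one, by the Schwarz lemma.

Condition (8) holds for small $\eta$ because $\gamma<1$. Let $w_\infty$ solve (7), and put $d_i=w_i-w_\infty$ and $d_i'=T_G(w_i)-T_G(w_\infty)$. Then $\|d'_i\|_\theta\le\gamma\|d_i\|_\theta$, and (5) becomes

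$$\hat d=\Phi(q,q\mathcal A)\,\hat d'+\frac{\Phi(q,q\mathcal A)-S(\mathcal A)}{1-q}\,T_G(w_\infty).$$

The last term is analytic near the disc $|q|\le1+\eta$. On that disc, von Neumann's inequality gives $\|\Phi(q,q\mathcal A)\|_\theta\le(1+\eta)\max_{|p|\le 1+\eta}|S(p)|$.

Let $V_t^2=\sum_{i\le t}(1+\eta)^{2i}\|d_i\|_\theta^2$. Causality and Parseval's identity yield $V_t\le\kappa V_t+K$, with $K$ independent of $t$. Hence $V_t$ is bounded. ∎

### D. Bias Analysis

Let $\tilde w_\infty=\mathbb 1\otimes w^o-w_\infty$ and $g^o=\nabla J(\mathbb 1\otimes w^o)$. For $0<\sigma<1$, define the *relative bias* of a stable strategy by

$$\mathcal B(\sigma)\triangleq\sup\frac{\|w_\infty^\perp\|_\theta}{\|g^o\|_\theta}.$$

The supremum is over networks with $\sigma(A)\le\sigma$ and costs that satisfy Assumption 1 with $g^o\ne0$.

The numerator is the distance from $w_\infty$ to the nearest consensus vector. A lower bound on it thus bounds the distance to every Pareto solution, whatever its weights. The next lemma shows that it also controls $\tilde w_\infty$ from above.

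**Lemma 2 (Exact Bias of a Profile).** *A stable strategy with profile $S$ satisfies*

$$\|w_\infty^\perp\|_\theta\le\|\tilde w_\infty\|_\theta\le\sqrt{L/\delta}\;\|w_\infty^\perp\|_\theta \tag{9}$$

*and*

$$\boxed{\mathcal B(\sigma)=\frac2L\cdot\frac{s_\sigma}{1-s_\sigma},\qquad s_\sigma\triangleq\max_{|\lambda|=\sigma}|S(\lambda)|} \tag{10}$$

*where the value is $+\infty$ if $s_\sigma=1$.*

*Proof.* Averaging (7) shows that $\nabla J(w_\infty)$ has zero mean. So do $g^o$ and $v\triangleq\nabla J(w_\infty)-g^o$. Co-coercivity and strong convexity give

$$\langle v,w_\infty^\perp\rangle_\theta=\langle v,-\tilde w_\infty\rangle_\theta\ge\max\big\{\|v\|_\theta^2/L,\ \delta\|\tilde w_\infty\|_\theta^2\big\}.$$

Thus $\|v\|_\theta\le L\|w_\infty^\perp\|_\theta$, and (9) follows. The same inequality gives $\|w_\infty^\perp-\frac2Lv\|_\theta\le\|w_\infty^\perp\|_\theta$.

The zero-mean part of (7) reads

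$$w_\infty^\perp=S(\mathcal A)\big(w_\infty^\perp-\tfrac2Lv-\tfrac2Lg^o\big).$$

Applying von Neumann's inequality to $\mathcal A/\sigma$ on that subspace, we obtain

$$\|w_\infty^\perp\|_\theta\le s_\sigma\big(\|w_\infty^\perp\|_\theta+\tfrac2L\|g^o\|_\theta\big).$$

This proves the upper bound in (10).

For the lower bound, take $A^T=\sigma\Pi+(1-\sigma)\mathbb 1\mathbb 1^T/N$, where $\Pi$ is the cyclic shift. Then $\sigma(A)=\sigma$. If $\omega\ne1$ is an $N$th root of unity, $\chi_k=\omega^k$ is a zero-mean eigenvector with eigenvalue $\sigma\omega$. Write $S(\sigma\omega)=\alpha\zeta$ with $\alpha\ge0$ and $|\zeta|=1$. For $0<\epsilon<1$, choose the quadratic costs on $\mathbb C$ with

$$\nabla J_k(w)=\tfrac L2\big(w-\epsilon\zeta\chi_k^2w^*-\chi_k\big).$$

Their Hessians have eigenvalues $\frac L2(1\pm\epsilon)$. Moreover, $w^o=0$ and $\|g^o\|_\theta=L/2$. Substitution shows that $w_\infty=\frac{\alpha\zeta}{1-\epsilon\alpha}\chi$ solves (7). Now let $\epsilon\uparrow1$ and use the density of the roots of unity. ∎

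A simpler example is available on every network. If $A^Tv=\lambda v$ with $\lambda\ne1$ and $v\neq 0$, the costs $J_k(w)=\frac L4|w-v_k|^2$ have $T_G\equiv v$ and $w^o=0$. Hence

$$w_\infty=S(\lambda)v,\qquad \|w_\infty^\perp\|_\theta/\|g^o\|_\theta=\tfrac2L|S(\lambda)|. \tag{11}$$

**Remark (The Bias Cannot Be Averaged Out).** On the network used in the proof, let $s=S(\sigma\omega)$ and consider the two problems

$$\nabla J_k^\pm(w)=\tfrac L2\big[w-\chi_k\pm\epsilon\chi_k(w-s\chi_k)^*\big].$$

Both have the limit $w_\infty=s\chi$, the same gradients at that limit, and $g^o=\frac L2(\epsilon^2s-1)\chi$. Their solutions, however, are $w^o=\pm\epsilon s^*$. Any estimate of $w^o$ formed from the limiting iterates and gradients, even at a fusion center, therefore has worst-case relative error at least $\frac2L\frac{s_\sigma}{1+s_\sigma}$. For small $s_\sigma$, this agrees with (10) to leading order.

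### E. Optimal Steady-State Performance

It remains to minimize (10) subject to (6). With a single message there is very little freedom.

**Theorem 3 (One Message).** *Consider a stable one-message strategy with effective step-size $\mu$. Either every agent always converges to the minimizer of its own cost, or there are constants $\mu'\ge\mu$ and $\tau\in\mathbb R$ such that, for all networks and costs,*

$$w_\infty=\mathcal A\big[w_\infty-(\mu'-\tau)\nabla J(w_\infty)\big]-\tau\nabla J(w_\infty). \tag{12}$$

*If the strategy is unbiased on $A=\mathbb 1\mathbb 1^T/N$ for some $N\ge2$, then (12) holds with $\tau=0$ and $\mu'\le2/L$. Its limit then always equals the limit of ATC diffusion with step-size $\mu'$, and*

$$\mathcal B(\sigma)=\frac{\mu'\sigma}{1-\sigma}\ge\frac{\mu\sigma}{1-\sigma}.$$

*Proof.* If $S\equiv1$, equation (7) says $\nabla J(w_\infty)=0$. Otherwise $S$ is a Möbius map with $0<S'(1)\le n$, so

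$$\frac2L\cdot\frac{S(\lambda)}{1-S(\lambda)}=\frac{\mu'\lambda}{1-\lambda}+\tau,\qquad\mu'=\frac{2}{LS'(1)}\ge\mu.$$

Rewrite (7) as $(I-S(\mathcal A))w_\infty=-\frac2LS(\mathcal A)\nabla J(w_\infty)$. Multiplying by the polynomial $(1-\lambda)/(1-S(\lambda))$, evaluated at $\mathcal A$, gives (12).

By (11), absence of bias on the complete network forces $S(0)=0$. Then $\tau=0$, and the Schwarz lemma gives $a\triangleq\mu'L/2\le1$. Hence $S(\lambda)=a\lambda/(1-(1-a)\lambda)$, so that $s_\sigma=S(\sigma)$. Now apply (10). ∎

Let $\mathcal B_r(\mu,\sigma)$ be the infimum of $\mathcal B(\sigma)$ over all stable $r$-message strategies with effective step-size $\mu$.

**Theorem 4 ($r$ Messages).**

*(a) For all $r$, $\mu$ and $\sigma$,*

$$\mathcal B_r(\mu,\sigma)\ge\frac4L\Big(5+\frac{4(1-\sigma^2)}{r\sigma\mu L}\Big)^{-r}.$$

*(b) For fixed $r$ and $\sigma$, as $\mu\to0$,*

$$\boxed{\mathcal B_r(\mu,\sigma)=(1+o(1))\,\frac4L\Big(\frac{r\sigma\mu L}{4(1-\sigma^2)}\Big)^{r}} \tag{13}$$

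*(c) For each $\mu\le2/(rL)$ there is a stable $r$-message strategy with effective step-size $\mu$, chosen independently of $\sigma$, such that for every $\sigma$, as $\mu\to 0$,*

$$\mathcal B(\sigma)=(1+o(1))\,\frac4L\Big(\frac{r\sigma\mu L}{4(1-\sigma)}\Big)^{r}.$$

*(d) The strategies constructed for (b) and (c) converge as $O((1+K\mu\delta)^{-i})$ on every network. The constant $K>0$ depends only on $r$ and, in (b), on the design value of $\sigma$.*

*(e) Fix a network with more than $r$ distinct eigenvalues other than one. There is a $K_A>0$ such that every stable $r$-message strategy with $\mu\le2/L$ has $\|w_\infty^\perp\|_\theta\ge K_AL^{r-1}\mu^r\|g^o\|_\theta>0$ on this network for some quadratic costs.*

*Proof.* See Appendix B. ∎

Each additional vector thus buys exactly one power of $\mu$. By (d), the convergence rate remains of the same order as that of diffusion. By (e), the order $\mu^r$ cannot be improved even on a given undirected network to which the strategy has been tuned, provided that network has enough distinct eigenvalues.

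The gain from longer messages stops when $r$ reaches $n$.

**Theorem 5 (Any Number of Messages).** *For all $r$, $\mu$ and $\sigma$,*

$$\boxed{\mathcal B_r(\mu,\sigma)\ge\frac2L\cdot\frac{\sigma^{2/(\mu L)}}{1-\sigma^{2/(\mu L)}}} \tag{14}$$

*Equality holds if $n=2/(\mu L)$ is an integer and $r\ge n$.*

*Proof.* By Hadamard's three-circles theorem, $m(t)=\log\max_{|\lambda|=e^t}|S(\lambda)|$ is convex on $t\le0$. Also $m(0)=0$. For $t<t'<0$ with $t'$ near zero,

$$m(t)\ge\frac t{t'}\,m(t')\ge\frac t{t'}\log S(e^{t'}).$$

Letting $t'\uparrow0$ and using (6) gives $m(t)\ge tS'(1)\ge nt$. Hence $s_\sigma\ge\sigma^n$, and (14) follows from (10). For equality, apply Theorem 2(b) to $S(\lambda)=\lambda^n$. ∎

The optimal recursion here is $w_i=\mathcal A^nT_G(w_{i-n})$. It performs $n$ combinations for each gradient step of size $2/L$, as in the nested scheme of [6]. Theorem 5 shows that no stable strategy with the same effective step-size does better. The case $n=1$ says that ATC is optimal, for messages of any length, among strategies that are stable over its entire curvature range $(0,2/\mu)$.

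## IV. Application to Bias-Corrected and Momentum Strategies

Consider first the bias-corrected methods. With $\bar p=(q+p)/2$, exact diffusion (equivalently NIDS) and gradient tracking have, respectively,

$$G=\frac{\mu\bar p\,(1-q)}{1-2\bar p+\bar pq},\qquad G=\frac{\mu q(1-q)}{(1-p)^2}.$$

In both cases $G(1,\cdot)\equiv0$, which is the general mechanism behind exactness [12], [13]. It makes $\Phi(1,\cdot)\equiv0$, and this is not a profile. Theorem 1 therefore has the following consequence.

**Corollary 1 (Exactness Excludes Stability).** *Suppose a strategy (3) satisfies Assumption 2 and $G(1,\cdot)\equiv0$. Then, for every $L>0$, its iterates are unbounded on some directed torus, for some strongly convex quadratic costs on $\mathbb R^2$ with Hessians below $LI$.*

Divergence of exact diffusion under unbalanced weights was illustrated in [8]. The corollary shows that no choice of step-size, memory or message length within (3) extends the guarantee of NIDS to directed networks.

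Consider next the design in Theorem 4(c). For $r=1$ it is ATC. For $r=2$, formula (17) below gives

$$\frac1{S(p)}=1+nt+\binom n2t^2,\qquad t=\frac{1-p}{p}.$$

Equivalently, $G=\frac{\mu p}{1-p}\cdot\frac{\alpha p}{1-(1-\alpha)p}$ with $\alpha=2/(n-1)$. This is the recursion

$$\boxed{\begin{aligned}
m_{k,i}&=\textstyle\sum_la_{lk}\big[(1-\alpha)m_{l,i-1}+\alpha\nabla J_l(w_{l,i-1})\big]\\
w_{k,i}&=\textstyle\sum_la_{lk}\big[w_{l,i-1}-\mu\,m_{l,i-1}\big]
\end{aligned}}\qquad\alpha=\frac{2\mu L}{2-\mu L}$$

Averaging momentum buffers among neighbors was studied in [20]. With this timing and this value of $\alpha$, the recursion converges on every network for all $\mu\le1/L$. Its relative bias is asymptotically $\mu^2L\sigma^2/(1-\sigma)^2$, compared with $\mu\sigma/(1-\sigma)$ for ATC.

## V. Conclusion

We showed that topology-independent stability forces a bias, and we determined its size. The optimal order is $\mu^r$ with $r$ transmitted vectors, down to the floor (14). The constant is sharp for fixed $r$ as $\mu\to0$, and the optimal value is exact when $2/(\mu L)$ is an integer not exceeding $r$. These conclusions concern strategies of the form (3) with exact gradients. They do not cover time-varying or nonlinear rules, several gradient evaluations per iteration, or designs that are only required to be stable above a known curvature.

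## Appendix A. Stability Bounds the Gain

Fix $0<\epsilon<1$ and define

$$R(q,p_1,p_2)\triangleq\frac1{1-\epsilon^2\Phi(q,p_1)\Phi(q,p_2)}=\frac{U}{V},$$

where $U,V$ are coprime polynomials. Then $V(0,0,0)\ne0$. We will show that $V$ has no zero in $\mathbb D^3$.

*(Step 1: Coupling two modes.)* The characters of $\mathbb Z_\nu\times\mathbb Z_{\nu+1}$ are eigenvectors of $A^T$ for the directed torus. Their eigenvalues are $(\omega+\omega')/2$, where $\omega^\nu=(\omega')^{\nu+1}=1$.

Call $(\lambda_1,\lambda_2)$ a *test pair* if $\lambda_1\neq\lambda_2^*$ and the two numbers are the eigenvalues of characters $\chi_1,\chi_2$ of the same torus. Every point of $\mathbb D$ is the midpoint of a chord of the unit circle, so test pairs are dense in $\mathbb D^2$.

Given a test pair, choose the quadratic costs on $\mathbb C$ with

$$\nabla J_k(w)=\tfrac L2\big[w-\epsilon\,\chi_1(k)\chi_2(k)^*\,w^*-\chi_1(k)\big].$$

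They satisfy Assumption 1. For scalars $x,x'\in\mathbb C$,

$$T_G\big(x\chi_1+(x'\chi_2)^*\big)=(1+\epsilon x')\chi_1+(\epsilon x\chi_2)^*.$$

The series $\Phi$ has real coefficients and no constant term. Induction in (5) therefore gives $w_i=x_i\chi_1+(x_i'\chi_2)^*$, with

$$\hat x=\Phi(q,\lambda_1q)\Big(\frac1{1-q}+\epsilon\hat x'\Big),\qquad \hat x'=\epsilon\,\Phi(q,\lambda_2q)\,\hat x.$$

Eliminating $\hat x$, we find

$$R(q,\lambda_1q,\lambda_2q)=1+\epsilon(1-q)\hat x'(q).$$

The vectors $\chi_1$ and $\chi_2^*$ have different eigenvalues and are thus linearly independent. Since $w_i$ is bounded, so is $x_i'$. Hence, for every test pair, $q\mapsto R(q,\lambda_1q,\lambda_2q)$ has no pole in $\mathbb D$.

*(Step 2: All pairs.)* Put $\tilde V(q,\lambda_1,\lambda_2)=V(q,\lambda_1q,\lambda_2q)$, and define $\tilde U$ in the same way. This substitution is a ring isomorphism once $q$ is inverted, and $q$ does not divide $\tilde V$. So $\tilde U$ and $\tilde V$ are coprime.

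By Gauss's lemma and Bézout's identity, some polynomial combination of $\tilde U$ and $\tilde V$ equals a nonzero polynomial $\varrho(\lambda_1,\lambda_2)$. Wherever $\varrho\ne0$, they have no common zero in $q$.

Suppose $\tilde V$ vanished at a point $(q^0,\lambda_1^0,\lambda_2^0)\in\mathbb D^3$. The polynomial $\tilde V(\cdot,\lambda_1^0,\lambda_2^0)$ is nonzero at $q=0$. By Hurwitz's theorem, $\tilde V(\cdot,\lambda_1,\lambda_2)$ then has a zero in $\mathbb D$ for all nearby pairs. Among these is a test pair with $\varrho\ne0$. For that pair the zero is a pole of $R(q,\lambda_1q,\lambda_2q)$, contradicting Step 1. Thus $1/\tilde V$ is analytic in $\mathbb D^3$.

*(Step 3: Extension to the polydisc.)* We use a Hartogs-type argument. Near the origin, expand $1/V=\sum v_{abc}\,q^ap_1^bp_2^c$. Then

$$1/\tilde V=\sum v_{abc}\,q^{a+b+c}\lambda_1^b\lambda_2^c.$$

For every $0<t<1$, Cauchy's estimates for $1/\tilde V$ give

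$$|v_{abc}|\le K_t\,t^{-(a+2b+2c)}\le K_t\,t^{-2(a+b+c)}.$$

The series for $1/V$ therefore converges throughout $\mathbb D^3$, and $V$ has no zero there.

*(Step 4: The bound.)* Take $q\in[0,1)$ and $p\in\mathbb D$ with $Q(q,p)\ne0$. Since $R$ is finite at $(q,p,p^*)$, we have $\epsilon^2|\Phi(q,p)|^2\ne1$. This holds for every $\epsilon\in(0,1)$, so $|\Phi(q,p)|\le1$. Such points are dense in $[0,1]\times\overline{\mathbb D}$, and Lemma 1 follows by continuity. ∎

## Appendix B. Optimal Bias at Small Step-Sizes

We use the variable $z=(1+\lambda)/(1-\lambda)$, which maps $\mathbb D$ onto the half-plane ${\rm Re}\,z>0$. The circle $|\lambda|=\sigma$ becomes the circle with center and radius

$$z_\sigma=\frac{1+\sigma^2}{1-\sigma^2},\qquad\rho=\frac{2\sigma}{1-\sigma^2}.$$

As $z\to\infty$, a profile satisfies $S=1-2S'(1)/z+O(z^{-2})$.

**Lemma 3 (Attenuation Bound).** *Let $S$ be a profile satisfying (6). There are $z_1,\dots,z_r\in\mathbb C$ and $\beta_1,\dots,\beta_r\ge0$, with $\sum_j\beta_j\le2n$, such that for ${\rm Re}\,z>0$ and $z\notin\{z_j\}$,*

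$$\frac1{|S|}\le\frac12+\frac12\prod_{j=1}^r\Big(3+\frac{2\beta_j}{|z-z_j|}\Big). \tag{15}$$

*Proof.* We may assume $\deg S=r\ge1$. Indeed, the constant case is trivial, and extra factors with $\beta_j=z_j=0$ only weaken (15).

We call upon the bounded real lemma [21]. A real rational function of degree $r$ that is bounded by one on ${\rm Re}\,z\ge0$ has a real realization $d+h^T(zI_r-X)^{-1}b$ with

$$\begin{bmatrix}X+X^T+hh^T&b+dh\\(b+dh)^T&d^2-1\end{bmatrix}\le0.$$

For $S$ we have $d=1$, which forces $h=-b$. Setting $Z=X+bb^T$ and using the matrix inversion lemma, we obtain

$$1/S=1+b^*(zI-Z)^{-1}b,\qquad Y\triangleq bb^*-Z-Z^*\ge0,\qquad\|b\|^2=2S'(1)\le2n.$$

These relations survive a unitary change of basis, so we may take $Z$ upper triangular. Let $z_j=Z_{jj}$ and $\beta_j=|b_j|^2$. Expanding the triangular inverse gives

$$\frac1S=1+\sum_{t=1}^r\ \sum_{j_1<\dots<j_t}\frac{b_{j_1}^*Z_{j_1j_2}\cdots Z_{j_{t-1}j_t}b_{j_t}}{(z-z_{j_1})\cdots(z-z_{j_t})}. \tag{16}$$

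Put $a_j=2\beta_j+2|z-z_j|$, so that $|b_j|\le\sqrt{a_j/2}$. Since ${\rm Re}\,z>0$,

$$\beta_j+Y_{jj}=2\beta_j-2\,{\rm Re}\,z_j\le a_j.$$

For $j<k$, positivity of $Y$ and the Cauchy–Schwarz inequality give

$$|Z_{jk}|=|b_jb_k^*-Y_{jk}|\le\sqrt{\beta_j\beta_k}+\sqrt{Y_{jj}Y_{kk}}\le\sqrt{a_ja_k}.$$

The term of (16) with index set $\mathcal I$ is therefore at most $\frac12\prod_{j\in\mathcal I}a_j/|z-z_j|$ in modulus. Summing over the nonempty sets $\mathcal I$ yields (15). ∎

*Proof of Theorem 4(a).* Let $m_j=\max\{\rho,|z_j-z_\sigma|\}$. On the circle $|z-z_\sigma|=\rho$, the mean of $\log|z-z_j|$ is $\log m_j$, and the mean of $|z-z_j|$ is at most $\sqrt2\,m_j$. By concavity of the logarithm, the mean of $\log(3+2\beta_j/|z-z_j|)$ is at most

$$\log(3\sqrt2\,m_j+2\beta_j)-\log m_j\le\log(5+2\beta_j/\rho).$$

At some point of the circle, the product in (15) is thus at most $\prod_j(5+2\beta_j/\rho)$. By the arithmetic–geometric mean inequality,

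$$\frac1{s_\sigma}-1\le\frac12\Big(5+\frac{4n}{r\rho}\Big)^r.$$

Substituting into (10) proves (a).

*Proof of Theorem 4(e).* Choose $r+1$ distinct eigenvalues other than one. They lie in $\mathbb D$. Let $2\Delta$ be the smallest distance between their images in the $z$-plane. One of these images is at distance at least $\Delta$ from all of $z_1,\dots,z_r$. For the corresponding eigenvalue, (15) gives

$$|S(\lambda)|\ge\Big(3+\frac{4n}{r\Delta}\Big)^{-r}\ge n^{-r}\Big(3+\frac4{r\Delta}\Big)^{-r},$$

because $n\ge1$. The claim follows from (11).

*Proof of Theorem 4(b) and (c).* Given $z_0\ge1$ and $\beta\ge2z_0$, let $b=\sqrt\beta\,\mathbb 1\in\mathbb R^r$. Let $Z$ be upper triangular with

$$Z_{jj}=z_0,\qquad Z_{jk}=\beta-(-1)^{j+k}(\beta-2z_0)\quad(j<k).$$

Then $bb^T-Z-Z^T=(\beta-2z_0)\big[(-1)^{j+k}\big]_{j,k}\ge0$. Define $S$ by

$$\frac1S=1+b^T(zI-Z)^{-1}b=D\Big(\frac{\beta}{z-z_0}\Big). \tag{17}$$

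By (16), $D$ is a polynomial of degree $r$ with coefficients in $[0,3^r]$. It has $D(0)=1$, $D'(0)=r$, and leading coefficient $(2-2z_0/\beta)^{r-1}\ge1$.

To check that $|S|\le1$, take ${\rm Re}\,z\ge0$ with $z\neq z_0$, and set $x=(zI-Z)^{-1}b$ and $t=b^Tx$. Then

$$2\,{\rm Re}\,t=2\,{\rm Re}\,x^*(zI-Z)x\ge-x^*(Z+Z^T)x\ge-|t|^2,$$

so $|1+t|\ge1$. Thus $S$ is a profile of degree $r$, with $S'(1)=r\beta/2$. As $\beta\to\infty$,

$$|S|=(1+o(1))\,2\Big(\frac{|z-z_0|}{2\beta}\Big)^r, \tag{18}$$

uniformly on compact sets that avoid $z_0$.

For (b), choose $z_0=z_\sigma$ and $\beta=2(n-1)/r$, which is allowed for small $\mu$. Theorem 2(a) gives a stable strategy with effective step-size $\mu$. By (18), $s_\sigma=(1+o(1))\,2(r\rho/(4n))^r$. Together with (10) and part (a), this proves (13).

For (c), choose $z_0=1$ and $\beta=2n/r\ge2$. Then $S$ vanishes at $\lambda=0$, so Theorem 2(b) applies. The maximum of $|z-1|$ on $|\lambda|=\sigma$ is $2\sigma/(1-\sigma)$, and the claim follows from (18) and (10).

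*Proof of Theorem 4(d).* The bounds on the coefficients of $D$ imply that $|D|\ge1$ outside a disc whose radius depends only on $r$. Hence $\min\{1,|D|\}$ is Lipschitz on $\mathbb C$, with a constant that depends only on $r$.

As a function of $\lambda$, the quantity $1/(z-z_0)$ is a Möbius map whose pole $(z_0-1)/(z_0+1)$ lies in $\mathbb D$. Its derivative is therefore bounded on $|\lambda|\ge1$. Comparing $\lambda$ with $\lambda/|\lambda|$ in (17), we obtain

$$1/|S(\lambda)|\ge1-K_0\beta\eta\qquad\text{for }|\lambda|\le1+\eta,$$

where $K_0$ depends only on $r$ and $z_0$. Condition (8) then holds with

$$\eta=\frac{1-\gamma}{2(1+K_0\beta)}.$$

Since $1-\gamma=2\delta/L$ and $2\le\beta\le4/(r\mu L)$, this gives $\eta\ge K\mu\delta$, with $K>0$ depending only on $r$ and $z_0$. ∎
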